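# Near-Optimal Motion Planning for Labeled Unit Discs: An Asymptotic Approximation Scheme for Disjoint Revolving Areas of Radius 5, and Hardness Below Radius 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to minimize the total distance traveled by $n$ labeled unit-disc robots in a polygonal environment, when each start and final position lies in its own obstacle-free disc of fixed radius $\rho$, called a *revolving area*. For $\rho=2$, a constant-factor approximation is known. We show that the approximability of the problem changes when $\rho$ is a larger constant.

For every fixed $2\le\rho<3$, the problem is APX-hard. This holds with no restriction on the motion plan, and even if every robot must travel a distance of at least $n^{1-\delta}$, for any fixed $\delta>0$.

For disjoint revolving areas of radius $5$, or possibly overlapping ones of radius $25$, we compute in expected polynomial time a plan of cost at most $(1+\varepsilon)\,\mathrm{OPT}+O(n\,\varepsilon^{-1}\log^8(1/\varepsilon))$. No clearance is assumed outside the revolving areas. In the disjoint case, each robot steps aside once. The robots can then travel one at a time in any given order, and a trip whose shortest path has length $d$ has expected cost at most $(1+\varepsilon)d+O(\varepsilon^{-1}\log^8(1/\varepsilon))$. Finally, we show that if trips must be made one at a time in a prescribed order, an additive term of $\Omega(1/\varepsilon)$ per trip is necessary for every fixed radius.

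## 1 Introduction

A robot that shares its workspace usually travels farther than it would alone. It has to go around other robots, and it has to make way for them. A basic question in multi-robot motion planning (MRMP) is how large this overhead must be, and whether a plan with small overhead can be found efficiently.

We consider the centralized, labeled and continuous version of MRMP, with total path length as the objective. For many labeled robots among obstacles, the best known algorithm loses a constant factor. It pays a constant whenever a moving robot meets an idle one, and such meetings can occur all along every path. We ask when almost all of them can be made free, so that the overhead vanishes relative to the distance traveled.

**Related Work.** Deciding feasibility is PSPACE-hard for unit discs in a polygon with holes [2], so efficient algorithms assume some free space around the start and final positions. For *unlabeled* discs, Solovey et al. [17] obtain cost $\mathrm{OPT}+4n$ under such an assumption, and Farhana et al. [10] weaken the assumption. Both rely on letting a blocking robot take over the target of the robot it blocks, which labeled robots cannot do.

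For labeled robots, Solomon and Halperin [16] introduced revolving areas of radius $2$. Agarwal, Geft, Halperin and Taylor [3], whose paper is our starting point, gave an $O(1)$-approximation in this setting and asked whether the factor can be improved. They also proved APX-hardness for the restricted class of weakly-monotone plans, defined below. With no separation between the robots, and with positions at distance $2$ from the obstacles, an $O(n)$-approximation is known [10].

To our knowledge, factor $1+\varepsilon$ for labeled robots among obstacles was known only for a constant number of robots. There are schemes for two squares [4], and for $O(1)$ squares or discs when the cost is compared with the optimum for slightly larger robots [5].

**Problem Statement.** The workspace $\mathcal W$ is a polygon with holes that has $m$ vertices. The free space $\mathcal F$ is the set of centers of unit discs contained in $\mathcal W$, and $d(\cdot,\cdot)$ is the shortest-path distance in $\mathcal F$. Robot $R_i$, for $1\le i\le n$, must move from $s_i$ to $f_i$. The $2n$ positions are distinct, and we call them *stations*.

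A *motion plan* gives each robot a path in $\mathcal F$ so that centers always stay at least $2$ apart. Its *cost* is the sum of the path lengths, and $\mathrm{OPT}$ is the optimal cost over all plans. We write $\ell(\cdot)$ for length, $d_i=d(s_i,f_i)$ and $D=\sum_i d_i$, so $D\le \mathrm{OPT}$. Logarithms are in base $2$.

A *revolving area* of radius $\rho$ for a station $z$ is a disc $A_z\subseteq\mathcal W$ of radius $\rho$ that contains the unit disc at $z$ and overlaps the unit disc at no other station. Its center $c_z$ may differ from $z$. We call the areas *disjoint* if their interiors are pairwise disjoint. A plan is *weakly monotone* [3] if the robots take turns going from their start areas to their final areas, while all other robots remain inside their areas.

We also consider the *lifelong* version. A set of $M$ stations is given in advance, and some of them hold robots. A *request* $(y,z)$ sends the robot of station $y$ to a vacant station $z$ in the same component of $\mathcal F$. Requests are served one after another, and a robot that is not being served stays in the area of its current station. The *overhead* of a request is the distance traveled by all robots while it is served, minus $d(y,z)$.

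**Our Results.** We prove three results.

**(A) Hardness below radius 3.** In Section 2 we show that for every fixed $2\le\rho<3$ the problem is APX-hard, even with disjoint areas and with all $d_i\ge n^{1-\delta}$. This includes the setting of [3], and it applies to arbitrary plans. Since the trips are long, it also rules out a guarantee of the form $(1+\varepsilon)\mathrm{OPT}+f(\varepsilon)n$ for small $\varepsilon$, unless P = NP.

**(B) An asymptotic approximation scheme.** In Sections 3 and 4 we treat disjoint areas of radius $5$, and possibly overlapping areas of radius $25$. For any ordering of the robots, we compute in expected polynomial time a weakly-monotone plan of cost
$$D+O\Big(\min\big\{\,n^{3/2},\ \sqrt{nD}\,\log^4(D/n)\,\big\}\Big).$$
The approximation ratio therefore tends to $1$ as the average trip length $D/n$ grows, at a rate that depends neither on $n$ nor on the obstacles. For disjoint areas, corresponding bounds hold per request in the lifelong version, the second one in expectation.

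The idea is that a robot in a large enough area can park so as to leave any one straight line through the area open. We select paths, called *lanes*, and park each robot beside one of them. The main task is to choose the lanes so that every trip can follow them with a short detour and few changes of lane.

**(C) A lower bound for a prescribed ordering.** In Section 5 we show that, for every fixed $\rho\ge2$, the lifelong version can force an average overhead of $\Omega(\sqrt M)$ on trips of length $O(M)$. For the lifelong version, the first bound in (B) is thus tight, and the second is tight up to its logarithmic factor.

Like [3], we assume nothing about the clearance along the paths. Our revolving areas are larger than theirs, and (A) shows that some enlargement is unavoidable.

## 2 Hardness Below Radius 3

Fix $2\le\rho<3$. By enlarging $\rho$ slightly we may assume that it is rational. Constants in this section may depend on $\rho$.

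We use the following theorem of Feige [11]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses.

Let $Q$ be such a formula with $q$ clauses, where $q$ is large. Put $N=q^\kappa$ for an integer constant $\kappa\ge2$, and $\Lambda=150N$. We borrow the roles of literal and pivot robots from [3]. The layout and the analysis differ, because robots may now stop anywhere and move simultaneously.

***Overall description.*** A *track* is a horizontal strip of width $2$ around an *axis*, together with axis-parallel squares of side $2\rho$, called *bays*. The bays are centered on the axis at the abscissae congruent to $5$ modulo $10$. Every station will be the center of a bay, so the stations have disjoint revolving areas of radius $\rho$.

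The center of a robot in a track is within $\rho-1$ of the axis. It is on the axis whenever its abscissa is a multiple of $10$. We call these points of the axis *doors*.

The workspace consists of a *hub*, which is a rectangle over $-10\le x\le0$ of height $O(q)$, and one gadget for each clause and each variable. The gadgets lie to the right of the hub, in disjoint horizontal bands.

***Gadgets.*** A clause gadget has three *arms*, one for each of its literals. A variable gadget has two arms, one for each sign. An arm is a track over $0\le x\le\Lambda$, and the axes of consecutive arms are $10$ apart. A rectangle over $\Lambda\le x\le\Lambda+10$ joins the arms of a gadget to each other and to its *stem*, a dead-end track over $\Lambda+10\le x\le2\Lambda+10$.

There are two kinds of robots.

- For each occurrence of a literal in a clause, $N$ *literal robots* start in that arm of the clause gadget. They end in the arm of the same literal in the variable gadget.
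- For every pair of a clause and a variable, $N/q$ *pivots* start in the stem of the clause and end in the stem of the variable.

Stations in an arm are placed in its middle third, which has $5N$ bays. We number the $n=18qN/5$ robots arbitrarily. Within each track, start positions appear in increasing order from left to right, and final positions in increasing order from right to left.

Let $b_i$ be the sum of the abscissae of $s_i$ and $f_i$, and let $b=\sum_i b_i=\Theta(qN^2)$. Every robot must reach abscissa $0$, so $d_i\ge b_i\ge100N$.

**Lemma 1.** *If $Q$ is satisfiable, then $\mathrm{OPT}\le b+O(q^2N)$.*

*Proof.* Fix a satisfying assignment. Move first the robots of true literals, then the pivots, and then the robots of false literals. Within each class, move the robots one at a time in increasing order. A pivot leaves its clause through the arm of a true literal, which has been vacated. It enters its variable through the arm of the false literal, which is still empty.

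Each track holds stations of only one class, so the order of the stations prevents collisions. A robot follows the axes and moves vertically only in the middle of the rectangles. It therefore travels $b_i+O(q)$. ∎

Now fix an arbitrary plan with paths $\pi_i$. Let $e_i=\ell(\pi_i)-b_i\ge0$ and $E=\sum_i e_i$. Two robots *pass* each other if at some time they are in the same track and have the same abscissa.

**Lemma 2.** *At most $O(E+n)$ pairs of robots pass each other.*

*Proof.* Let $\eta=3-\rho>0$. A *visit* is a maximal time interval that a robot spends strictly between two consecutive doors of a track. A visit is *wide* if the robot gets to distance at least $\eta$ from the axis. When two robots pass, their ordinates differ by at least $2$, and each is within $\rho-1$ of the axis. Hence both are making wide visits.

Except at the beginning and end of the plan, a visit starts and ends at doors. If it is wide, replacing it by a straight segment shortens the path by at least $\sqrt{100+4\eta^2}-10$. After all these replacements the path of $R_i$ still reaches abscissa $0$, so it still has length at least $b_i$. There are therefore $O(E+n)$ wide visits in total.

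Charge each passing pair to the one of its two visits that began later, breaking ties arbitrarily. When that visit began, the other robot was already between the same two doors, where only $O(1)$ robots fit. So each wide visit is charged $O(1)$ times. ∎

**Lemma 3.** *There is a constant $c>0$ such that, if $E\le cqN^2$, then some assignment violates fewer than $\alpha q$ clauses.*

*Proof.* Let $\beta\le1/4$ be a small constant. Call $R_i$ *good* if $e_i\le\beta N$ and it passes at most $\beta N$ robots, and *bad* otherwise. By Lemma 2, if $c$ is small in terms of $\beta$ and $q$ is large, then at most $\beta qN$ robots are bad.

Let $t_i$ be the first time at which $R_i$ has abscissa $0$. If $R_i$ is good, its abscissa never increases by more than $\beta N/2$ before $t_i$, and never decreases by more than $\beta N/2$ after $t_i$. At any time $t$, a good literal robot is in one of three states.

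- It is *waiting* if $t<t_i$. It has then never left its start arm.
- It is *settled* if its abscissa has exceeded $\beta N$ during $[t_i,t]$. It is then in its final arm and never leaves it.
- Otherwise, its abscissa is at most $\beta N$. By area, at most $O(\beta qN)$ robots are in this state at any one time.

A clause is *open* at time $t$ if one of its arms has at most $\beta N$ waiting robots. A variable is *open* if one of its arms has at most $\beta N$ settled robots. Over time, clauses can only become open, and variables can only become closed.

Consider a good pivot $R_p$. Before $t_p$ it traverses a whole arm of its clause. By continuity, it passes every robot of that arm that is still waiting at $t_p$. After $t_p$ it traverses a whole arm of its variable, and passes every robot that is settled there at $t_p$. So both its clause and its variable are open at time $t_p$.

Let $\tau$ be the first time at which at most $\sqrt\beta\,q$ clauses are closed. More than $\sqrt\beta\,q$ clauses are closed at all times before $\tau$. A good pivot from such a clause has $t_p\ge\tau$, so its variable is open at $\tau$. Each variable that is closed at $\tau$ thus accounts for more than $\sqrt\beta\,N$ bad pivots. Hence at most $\sqrt\beta\,q$ variables are closed at $\tau$.

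For each variable that is open at $\tau$, choose an arm that witnesses this, and make its literal false. Set the other variables arbitrarily. At most $6\sqrt\beta\,q$ clauses are closed or contain a closed variable.

Take any other violated clause, and an arm witnessing that it is open. At most $\beta N$ of the $N$ robots of this arm are waiting. Their literal is false, so at most $\beta N$ of them are settled. At least $N/2$ of them are therefore bad or in the third state, and this can happen for only $O(\beta q)$ clauses. In total $O(\sqrt\beta\,q)$ clauses are violated, which is less than $\alpha q$ for small $\beta$. ∎

Since $N\ge q^2$ and $b=\Theta(qN^2)$, Lemmas 1 and 3 give a constant multiplicative gap that does not depend on $\kappa$. If $\kappa\ge1/\delta$, then $n^{1-\delta}\le4N\le d_i$. The construction takes polynomial time, so we obtain the following.

**Theorem 4.** *For every $2\le\rho<3$ there is an $\varepsilon>0$ such that, for every $\delta>0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor of $1+\varepsilon$ on instances with disjoint revolving areas of radius $\rho$ and with $d_i\ge n^{1-\delta}$ for all $i$.*

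## 3 Algorithm

We are given $M$ stations with disjoint revolving areas of radius $5$, and a parameter $L\ge2$. The *core* $C_z$ of a station $z$ is the closed disc of radius $4$ centered at $c_z$. It contains $z$, lies in $\mathcal F$, and is at distance at least $2$ from every other core.

An idle robot of station $z$ will stand at a *spot* $p_z$ with $\|p_z-c_z\|\le2$. It then obstructs only points in the interior of $C_z$.

**Overview of the Algorithm.** The preprocessing has three stages. None of them depends on which robot has to go where.

**I.** We build a plane graph $G\subseteq\mathcal F$ that contains shortest paths between the centers $c_z$.

**II.** We choose an ordered list of walks in $G$, the lanes.

**III.** We place each spot beside the first lane that visits its core.

To serve a request, we reroute its shortest path along lanes and then go around the few robots that remain in the way. This step is described together with its analysis in Section 4.

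### 3.1 The roadmap

For every two stations $y,z$ in the same component of $\mathcal F$, compute a shortest path $\gamma_{yz}$ in $\mathcal F$ from $c_y$ to $c_z$. By convexity, it meets each core in at most one segment. Whenever one of these paths meets the boundary of a core, add the radius of that core to the meeting point. Let $G$ be the arrangement of all these curves, with the centers among its vertices and with edges weighted by length.

The part of $G$ inside a core is called a *room*. Each vertex of a room is within distance $8$ of the center along edges of the room. So a room is connected and has diameter at most $16$. An edge that belongs to no room can meet cores only at its endpoints. A walk *visits* a room if it has a vertex there.

Given an ordered list of walks in $G$, a room is *owned* by the first walk that visits it, if there is one. A *projection* between weighted graphs is a homomorphism that preserves edge lengths. We call the list a *lane system* if each of its walks $\lambda$ has a *host*. This is a graph $J(\lambda)$ with a projection to $G$ such that

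- $\lambda$ is the image of a shortest path of $J(\lambda)$, and
- the preimage of each room owned by $\lambda$ is a single isomorphic copy of that room.

A subsequence $\lambda_1,\dots,\lambda_K$ of a lane system is a *chain* if

- every room visited by one of these lanes is owned by one of them, and
- for each $j>1$ there is a projection $J(\lambda_j)\to J(\lambda_{j-1})$ that commutes with the projections to $G$.

### 3.2 Few paths across a face

The next lemma supplies most of our lanes. Joining all pairs of $k$ portals would take about $k^2$ paths. Reducing this to nearly $k$ is what yields the square root in our bound.

The proof uses the Monge property of distances around a face, as do the compression schemes and emulators of [1, 8]. Here we need actual paths of the graph. The way we combine paths was suggested by the routes of Aldous and Kendall [6], by small Manhattan networks [12], and by butterfly matrix decompositions [15].

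**Lemma 5.** *Let $J$ be a connected plane graph with a face bounded by a cycle $\Gamma$ of length $B$, and let $k\ge2$ be a power of two. One can find at most $5k\log^2k$ shortest paths of $J$ such that any two vertices $a,b$ of $\Gamma$ are joined, within the union of $\Gamma$ and these paths, by a walk of length at most $d_J(a,b)+(4+\log k)B/k$.*

*Proof.* Put $\xi=B/k$. Traverse $\Gamma$ once, starting at a vertex. For $0\le i<k$, let the portal $v_i$ be the first vertex reached after a distance of at least $i\xi$. Every vertex of $\Gamma$ is within $\xi$ of a portal along $\Gamma$.

Let $\mathrm{exc}(w)$ be the length of a walk $w$ minus the distance between its ends. It suffices to join any two portals by a walk with $\mathrm{exc}\le\xi\log k$. Write $g(i,j)=d_J(v_i,v_j)$. For $i\le i'<j\le j'$, define
$$\mu([i,i'],[j,j'])=g(i,j)+g(i',j')-g(i,j')-g(i',j).$$

By planarity, a walk $w$ from $v_i$ to $v_j$ shares a vertex with any shortest path from $v_{i'}$ to $v_{j'}$. Exchange their tails at this vertex. One resulting walk goes from $v_{i'}$ to $v_j$, so it has length at least $g(i',j)$. The other one, $w'$, goes from $v_i$ to $v_{j'}$ and therefore satisfies
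$$\mathrm{exc}(w')\le \mathrm{exc}(w)+\mu([i,i'],[j,j']).\tag{1}$$

Taking $w$ to be shortest shows that $\mu\ge0$. The function $\mu$ is additive when either interval is split at an index, so it is monotone under inclusion. By the triangle inequality, $\mu([i,i'],\cdot)\le2g(i,i')$.

*Choosing the paths.* Consider each dyadic interval of $\{0,\dots,k-1\}$ with at least two elements, and let $I_1<I_2$ be its halves. Every dyadic interval $S\subseteq I_1$ receives a set of *marks* in $I_2$.

If $S=I_1$, mark all of $I_2$. Otherwise let $\hat S$ be the dyadic parent of $S$. Mark $\min I_2$ and scan $I_2$ upward, marking $j$ whenever $\mu(\hat S,[j^\circ,j])>\xi$, where $j^\circ$ is the previous mark. This creates at most $1+\mu(\hat S,I_2)/\xi$ marks. For every mark $j$ of $S$, choose a shortest path from $v_{\max S}$ to $v_j$.

Fix the sizes of $I_1$ and $S$. If they are equal, there are at most $k$ marks in all. Otherwise, the parents $\hat S$ span edge-disjoint arcs of $\Gamma$, and each parent occurs twice. So there are at most $k+4B/\xi=5k$ marks. There are at most $\log^2k$ pairs of sizes.

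*Joining two portals.* Given $i<j$, take the dyadic interval with $i\in I_1$ and $j\in I_2$. Let $\{i\}=S_0\subset\dots\subset S_t=I_1$ be the dyadic intervals in $I_1$ that contain $i$. Let $j_a$ be the largest mark of $S_a$ that is at most $j$.

For $a=0,\dots,t$, we construct a walk from $v_i$ to some $v_u$ with $j_a\le u\le j$ and $\mathrm{exc}\le a\xi$. For $a=0$, use the chosen path from $v_i$ to $v_{j_0}$. To go from $a$ to $a+1$, keep the walk if $j_{a+1}\le u$. Otherwise apply (1) with the chosen path from $v_{\max S_{a+1}}$ to $v_{j_{a+1}}$. The increase in $\mathrm{exc}$ is at most
$$\mu([i,\max S_{a+1}],[u,j_{a+1}])\le\mu(S_{a+1},[j_a,j])\le\xi .$$
Since $j_t=j$ and $t<\log k$, the last walk is the required one. ∎

### 3.3 Choosing the lanes

**Clusters.** We first cut $G$ into pieces by random ball growing, as in Bartal [7]. Let $\bar G$ be $G$ with each room contracted to a vertex, and put $R=3L\ln L$.

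Go through the rooms in a fixed order. If the current room has not been removed, draw $r\in[0,R]$ with density proportional to $e^{-r/L}$. Remove all vertices within distance $r$ of the room in what remains of $\bar G$. The subgraph of $G$ induced by the removed vertices is a *cluster*. Every room ends up in exactly one cluster.

A path of length at most $R$ in $\bar G$ meets at most $R/2+1$ rooms. It therefore expands to a walk of length at most $\Delta:=9R+16$ in $G$. So each cluster has radius at most $\Delta$, and by area it contains $O(\Delta^2)$ rooms.

**Regions.** Fix a cluster $X$ with at least one edge, and a rooted shortest-path tree of $X$ of radius at most $\Delta$. We use the separator lemma of Lipton and Tarjan [14] (see also [18]). It states that a plane graph with a rooted spanning tree and nonnegative vertex weights has two root paths whose removal leaves components of at most $2/3$ of the total weight.

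We build a tree of *regions* $(T,H)$. Here $T$ is a union of root paths and $H$ is a component of $X-V(T)$. The root region is $(\emptyset,X)$, and its only *separator* is one tree edge incident to the root.

Any other region is a leaf if $H$ contains no center $c_z$. Otherwise, apply the separator lemma to $X$ with weight $1$ on each center in $H$. A root path that starts outside $H$ never enters $H$, and we discard it. A root path that starts in $H$ stays in $H$ until it reaches $T$. Its part up to that vertex is a *separator* of the region.

The children of a region that is not a leaf are the pairs $(T',H')$, where $T'$ is $T$ together with the separators and $H'$ is a component of $H-V(T')$. The tree of regions has depth $O(\log\Delta)$, so every $T$ has length $O(\Delta\log\Delta)$.

**Hosts and lanes.** The host of the root region is $X$. For any other region, cut $X$ open along the tree $T$, as in [13]. This doubles each edge of $T$ and splits each vertex of $T$ into one copy per angle between consecutive edges of $T$. It creates a face bounded by a cycle $\Gamma$ of length $2\ell(T)$. The host of $(T,H)$ consists of $\Gamma$, $H$ and the edges between them. Gluing the cuts back projects the host of a region to the host of its parent, and to $G$.

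Fix a power of two $k=\Theta(\sqrt{\Delta/\log\Delta})$. The lanes of a region are its separators, if any, and, except at the root, the paths obtained by applying Lemma 5 to its host. A separator is a shortest path in $X$, so it is also one in the host. We list the lanes of all clusters region by region, with every region before its descendants.

### 3.4 Parking the robots

This stage applies to any lane system. Scan each lane $\lambda$ from its beginning. On reaching a vertex of a room that $\lambda$ owns, *jump* along a straight segment to the last vertex of $\lambda$ in that room. Resume the scan after that vertex. Let $\lambda^*$ be the resulting curve.

A jump is no longer than the subwalk it skips. That subwalk has length at most $16$, because $\lambda$ is shortest in a host with a single copy of the room. The curve $\lambda^*$ meets the core of a room owned by $\lambda$ only in the jump made there, if there is one.

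If a jump was made in $C_z$, take a line containing it. Let $p_z$ be a point at distance $2$ from $c_z$ that is farthest from this line. Then $p_z$ is at distance at least $2$ from the line. If no jump was made in $C_z$, let $p_z=c_z$. In both cases, a robot at $p_z$ does not obstruct $\lambda^*$ for the lane $\lambda$ that owns the room of $z$.

## 4 Correctness and Analysis of the Algorithm

We first show how to turn a walk that mostly follows lanes into a collision-free path (Section 4.1). We then construct such walks (Section 4.2) and bound the running time (Section 4.3).

### 4.1 Feasibility

A *ride* is a subwalk of a lane $\lambda$, in either direction, whose inner vertices lie in no rooms other than those owned by $\lambda$. A *route* is a walk in $G$ divided into consecutive parts, each of which is either a ride or is declared *free*. Its *toll* is the number of rides plus the number of distinct rooms visited by free parts. Toll is subadditive under concatenation.

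**Lemma 6.** *Suppose that all robots stand at their spots. Given a route from $c_y$ to $c_z$ of length $\ell$ and toll $t$, the request $(y,z)$ can be served at cost $\ell+O(t+1)$. Only the requested robot moves, and it ends at $p_z$.*

*Proof.* In each ride, perform every jump of its lane whose skipped subwalk lies entirely in the ride. This does not increase the length. Call a core $C_v$, with $v\ne y,z$, *blocked* if the resulting path comes closer than $2$ to $p_v$.

Consider a ride on $\lambda$. At most two of the skipped subwalks overlap it without being contained in it. They have length at most $16$, so they meet $O(1)$ cores. The rest of the ride is now part of $\lambda^*$. It meets only cores of rooms owned by $\lambda$, where it is not obstructed, and possibly the cores containing the two ends of the ride. A free part meets only the cores of the rooms it visits. So $O(t)$ cores are blocked.

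For each blocked core in turn, replace the part of the current path between its first and last points in the core by an arc of the core's boundary. The arc lies in $\mathcal F$, has length at most $4\pi$, and meets the interior of no core. We obtain a collision-free path of length $\ell+O(t)$. Finally, add the segments $p_yc_y$, $c_zz$ and $zp_z$, which lie in $C_y$ and $C_z$. ∎

### 4.2 Cost of a trip

The next lemma shows that a trip pays $O(1)$ for each lane of a chain, however many rooms the lane owns.

**Lemma 7.** *Let $\lambda_1,\dots,\lambda_K$ be a chain. Let $w$ be a walk in $J(\lambda_K)$ whose image visits $f$ rooms that are not owned by lanes of the chain. Then the ends of this image are joined by a route of length at most $\ell(w)+64K$ and toll at most $f+O(K)$.*

*Proof.* We perform steps $j=K,K-1,\dots,1$. At step $j$, project the current walk to $J(\lambda_j)$. If it visits no room owned by $\lambda_j$, do nothing.

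Otherwise, let $a$ and $b$ be its first and last vertices in such rooms. Let $a'$ and $b'$ be vertices of $\lambda_j$ in the rooms of $a$ and $b$, respectively. Replace the subwalk from $a$ to $b$ by three parts:

- a shortest path from $a$ to $a'$ inside their room;
- the part of $\lambda_j$ from $a'$ to $b'$;
- a shortest path from $b'$ to $b$ inside their room.

Since $\lambda_j$ is shortest in its host, the middle part is longer than the replaced subwalk by at most $32$. So the step adds at most $64$ to the length, and at most $4$ to the number of parts.

After step $j$, no older part has an inner vertex in a room owned by $\lambda_j$. This remains true, because later steps only shorten, split or delete existing parts. Every room visited by $\lambda_i$ is owned by some $\lambda_j$ with $j\le i$. Hence every part taken from $\lambda_i$ is a ride at the end.

Declare the other parts free. Each of them lies inside one room or is a remnant of $w$. The inner vertices of the remnants visit only the $f$ exceptional rooms. There are at most $4K+1$ parts, so the toll is $f+O(K)$. ∎

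**Lemma 8.** *The lanes of Section 3.3 form a lane system. For each region $(T,H)$, the lanes of the region and of its ancestors form a chain, and they own every room that meets $T$.*

*Proof.* Lanes of different clusters visit different rooms, so fix a cluster and a room $Y$ in it. The regions $(T,H)$ with $Y\subseteq H$ form a path $\mathcal R_0,\dots,\mathcal R_j$ from the root of the tree of regions. The region $\mathcal R_j$ is not a leaf, since it contains the center of $Y$. As $Y$ is connected and lies in no child, a separator of $\mathcal R_j$ visits $Y$.

Let $(T,H)$ be any other region such that $T\cup H$ meets $Y$. Since $Y$ is connected and $Y\not\subseteq H$, the tree $T$ meets $Y$. Take the deepest ancestor $(T_0,H_0)$ for which $T_0$ misses $Y$. One of its separators meets $Y$, necessarily in $H_0$. Thus $Y\subseteq H_0$ and no child contains $Y$, so this ancestor is $\mathcal R_j$.

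It follows that the owner of $Y$ is a lane of some $\mathcal R_i$, whose host has a single copy of $Y$. Moreover, every region whose lanes or whose tree $T$ meet $Y$ is $\mathcal R_i$ or one of its descendants. Together with the projections between hosts, this proves all the claims. ∎

**Lemma 9.** *The ends of any path $\gamma$ in a cluster are joined by a route of length at most $\ell(\gamma)+O(\sqrt\Delta\log^{7/2}\Delta)$ and toll $O(\sqrt\Delta\log^{7/2}\Delta)$.*

*Proof.* A *crossing* of a region $(T,H)$ is a walk with both ends in $T$ and at least one inner vertex, all of whose inner vertices lie in $H$. We first decompose $\gamma$ recursively, starting at the root region.

Suppose that a subpath of $\gamma$ lies in $H$, for a region $(T,H)$ that is not a leaf. Replace its portion between its first and last vertices on the first separator by the corresponding subpath of that separator. Treat each of the at most two remaining portions in the same way with the second separator. Separators are shortest paths, so the length does not grow.

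We get at most three subpaths of separators, at most four *leftover* subpaths of $\gamma$, and at most six edges joining them. Each leftover lies in $H'$ for a child $(T',H')$. If it contains neither end of the original path $\gamma$, then the edges before and after it lead to $T'$, and with them it forms a crossing of the child. We recurse only on the other leftovers, of which there are at most two at each depth.

The result has $O(\log\Delta)$ pieces. Each piece is a single edge, a subpath of a separator, a path inside $H$ for a leaf, or a crossing. A single edge is a route of toll at most $2$.

A crossing lifts to a walk between two vertices of $\Gamma$ in the host of its region. Replace it by the walk given by Lemma 5, which uses only $\Gamma$ and lanes of the region. Since $\Gamma$ has length $O(\Delta\log\Delta)$, this adds at most
$$O(\Delta\log^2\Delta/k)=O(\sqrt\Delta\log^{5/2}\Delta).$$

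Now each piece other than a single edge is a walk in the host of a region. Every room that it visits meets $T$ or a lane of that region. For a path inside a leaf, this holds because a room that meets $H$ and misses $T$ would have its center in $H$. By Lemma 8, we may apply Lemma 7 with $f=0$ and
$$K=O(\log\Delta)\cdot O(k\log^2k)=O(\sqrt\Delta\log^{5/2}\Delta).$$
Summing over the pieces proves the lemma. ∎

An edge of $\bar G$ is *cut* if, at the first step of the ball growing that removes one of its ends, the other end is not removed.

**Lemma 10.** *An edge $e$ of $\bar G$ is cut with probability $O(\ell(e)/L)$.*

*Proof.* Condition on the state before a step at which both ends of $e$ are present. Let $a$ be the distance from the current room to the nearer end. If $a>R$, nothing happens to $e$. Otherwise an end is removed if $r\ge a$, and $e$ is cut only if $a\le r<a+\ell(e)$. The latter event has probability at most
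$$\frac{\ell(e)\,e^{-a/L}}{L(1-e^{-R/L})}=\frac{\ell(e)}L\Big(\Pr[r\ge a]+\frac1{L^3-1}\Big).$$

Sum over the steps and take expectations. The terms $\Pr[r\ge a]$ contribute at most $1$, since they are probabilities of disjoint events. Only $O(\Delta^2)=O(L^2\log^2L)$ rooms can have $a\le R$, so the other terms contribute $O(1)$. ∎

### 4.3 Running-time analysis

We work in the real-RAM model, with arc lengths and random radii available at unit cost. Each $\gamma_{yz}$ consists of $O(m)$ segments and circular arcs and can be computed in polynomial time [9]. So $G$ has size polynomial in $M$ and $m$.

We use the construction of Section 3.3 only when $L\le M$. Then $k$ is polynomial in $M$. The number of regions is polynomial too, because regions of equal depth have disjoint graphs $H$. The proofs of Lemmas 5, 6, 7 and 9 are constructive, and each takes polynomial time.

**Theorem 11.** *Given $M$ stations with disjoint revolving areas of radius $5$, one can choose spots in time polynomial in $M$ and $m$ with the following property. After each robot has moved a distance $O(1)$ to its spot, every request $(y,z)$ can be served in polynomial time by moving only the requested robot. Either of the following guarantees can be achieved, where $d=d(y,z)$.*

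*(a) The overhead is $O(\sqrt M)$, deterministically.*

*(b) For any given $L\ge2$, the expected overhead is $O\big((1+d/L)\sqrt L\log^4L\big)$, provided that the requests do not depend on the random choices. In particular, for any given $0<\varepsilon\le1/2$, the expected cost can be made at most $(1+\varepsilon)d+O(\varepsilon^{-1}\log^8(1/\varepsilon))$.*

*Proof.* The initial moves take place in distinct cores, so they cause no collisions. Note that $\ell(\gamma_{yz})\le d+8$.

(a) While some $\gamma_{yz}$ visits at least $\sqrt M$ rooms that are not yet owned, append it as a lane with host $G$. This gives a chain of at most $\sqrt M$ lanes. For a request, apply Lemma 7 to $\gamma_{yz}$ with $f<\sqrt M$, and then apply Lemma 6.

(b) If $L>M$, use (a). Otherwise use the lanes of Section 3.3. By Lemma 10, the path $\gamma_{yz}$ has $O(1+d/L)$ cut edges in expectation. Each is a free part of toll at most $2$. Deleting them leaves subpaths that lie in one cluster or outside all clusters. A subpath of the second kind visits no room. To a subpath of the first kind we apply Lemma 9, where $\sqrt\Delta\log^{7/2}\Delta=O(\sqrt L\log^4L)$. Lemma 6 now gives the bound.

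For the last claim, take $L$ to be a sufficiently large constant times $\varepsilon^{-2}\log^8(1/\varepsilon)$. ∎

**Theorem 12.** *Consider a feasible instance with $n$ labeled robots whose revolving areas are either disjoint and of radius $5$, or possibly overlapping and of radius $25$. For any ordering of the robots, one can compute in expected time polynomial in $n$ and $m$ a weakly-monotone plan that follows the ordering and has cost at most*
$$D+O\Big(\min\big\{\,n^{3/2},\ \sqrt{nD}\,\log^4(D/n)\,\big\}\Big).$$
*For every $0<\varepsilon\le1/2$, this is at most $(1+\varepsilon)\mathrm{OPT}+O(n\,\varepsilon^{-1}\log^8(1/\varepsilon))$.*

*Proof.* First suppose that the areas are disjoint and of radius $5$. Serve the requests $(s_i,f_i)$ in the given order using Theorem 11, and then move every robot from its spot to its final position. Part (a) gives the first bound. Part (b) with $L=D/n\ge2$ gives the second bound in expectation.

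The cost is never below $D$. By Markov's inequality, an expected $O(1)$ repetitions therefore suffice to find a plan that meets the second bound with twice the constant. We return the cheaper of the two plans. The last claim follows by distinguishing whether or not $D/n$ exceeds a large constant times $\varepsilon^{-2}\log^8(1/\varepsilon)$.

Now suppose that the areas have radius $25$. For each station put $a_z=c_z-z$, so that $\|a_z\|\le24$. For stations $y\ne z$ let $w=z-y$. Then $\|w+a_z\|\ge26$ and $\|w-a_y\|\ge26$. Hence both $2\langle w,a_z\rangle$ and $-2\langle w,a_y\rangle$ are at least $100-\|w\|^2$. For $0\le t\le1/2$, this gives
$$\|(z+ta_z)-(y+ta_y)\|^2\ge(1-2t)\|w\|^2+200t .$$

The right-hand side is at least $4$, and it equals $100$ at $t=1/2$. So all robots can slide simultaneously from their start positions $z$ to the points $z+a_z/2$, and can slide in reverse to their final positions. The discs of radius $5$ around the shifted stations have disjoint interiors and lie in the original areas. This reduces the instance to the first case, at a cost of $O(1)$ per robot. ∎

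## 5 A Lower Bound for a Prescribed Ordering

We now show that larger revolving areas cannot remove the square root from Theorem 11. Fix $\rho\ge2$; constants in this section depend on $\rho$. We construct a workspace in which an idle robot obstructs some corridor wherever it stands in its area.

Choose a finite set $U$ of pairwise non-parallel integer vectors, including $(1,0)$ and $(0,1)$, such that every direction is within angle $1/\rho$ of $\pm u$ for some $u\in U$. For a large integer $h$, let $P=\{(hi,hj):1\le i,j\le h\}$. Take all lines that pass through a point of $P$ and have a direction in $U$. A line of direction $u$ is determined by the integer $iu_2-ju_1$, so there are $O(h)$ lines.

On each line choose two *terminals* in $h\mathbb Z^2\setminus P$, with all of the line's points of $P$ between them. Choosing greedily, we can make all terminals distinct and within distance $O(h^2)$ of the origin.

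The workspace is the union of the strips of width $2$ around the lines and the squares of side $2\rho$ centered at the terminals, clipped to a sufficiently large square. The stations are the terminals and the points of $P$. Every point within distance $\rho$ of some $p\in P$ is within distance $1$ of a line through $p$. So for large $h$, the stations have disjoint concentric revolving areas of radius $\rho$.

Place a *resident* robot at each point of $P$, and a *courier* at one terminal of each line. A *round* consists of $O(h)$ requests, which send each courier to the other terminal of its line.

**Lemma 13.** *However the requests are served, the total overhead of each round is $\Omega(h^2)$.*

*Proof.* Call the terminals and the intersection points of the lines *junctions*. They lie in a lattice $(h/c)\mathbb Z^2$, where the integer $c$ depends only on $U$. So a junction is at distance $\Omega(h)$ from every other junction, and from every line that does not contain it. Parallel lines are also $\Omega(h)$ apart.

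Take open discs of a sufficiently large constant radius $b>\rho$ around the junctions. For large $h$, the part of $\mathcal F$ outside these discs consists of disjoint segments of the lines.

For a courier traveling along a line in the unit direction $u$, define the *loss* of a piece of its path as its length minus its displacement in direction $u$. Loss is nonnegative and additive. The distance that the courier travels during its request is at least the distance between its terminals, plus its loss, minus $2\rho$.

Let $a_p$ be the position of the resident of $p$ when the round begins. Call $p$ *still* if its resident travels less than $1/2$ during the round. Assign each still point $p$ to a line through $p$ that is within distance $1$ of $a_p$. We claim that if $t\le h$ points are assigned to a line, then its courier has loss $\Omega(t)$.

If the courier traverses a segment of another line from one junction disc to the next, its loss is $\Omega(h)$, and the claim holds. Otherwise it goes through the discs of its own line in order. For each assigned point $p$, consider its path from its first arrival at $p-bu$ to its first arrival at $p+bu$. These pieces are disjoint in time.

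Each such piece crosses the perpendicular to the line through $a_p$. At that moment the courier is at distance at least $3/2$ from $a_p$, and hence at least $1/2$ from the line. The piece therefore has loss at least $\sqrt{4b^2+1}-2b$, which proves the claim.

Thus each of the $h^2$ points of $P$ contributes $\Omega(1)$, either through its resident or through a courier. The terms $2\rho$ subtract only $O(h)$. ∎

There are $\Theta(h^2)$ stations, and every trip has length $O(h^2)$. Taking $h$ to be a small constant times $1/\varepsilon$ gives the last statement of the next theorem.

**Theorem 14.** *For every fixed $\rho\ge2$, there are lifelong instances with arbitrarily many stations $M$, with disjoint revolving areas of radius $\rho$, and with arbitrarily long sequences of requests, each of distance $O(M)$, on which the average overhead is $\Omega(\sqrt M)$. This holds even if the sequence is known in advance. Consequently, any guarantee of $(1+\varepsilon)d+A$ per request, even on average or in expectation, requires $A=\Omega(1/\varepsilon)$ as $\varepsilon\to0$.*

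## 6 Conclusion

With disjoint revolving areas of radius $5$, any number of labeled discs can be routed among arbitrary polygonal obstacles with an overhead per robot of about the square root of the average trip length. With radius below $3$, a constant factor is unavoidable in polynomial time unless P = NP, even when all trips are long.

Three questions remain open. The first is the exact radius, between $3$ and $5$, at which an asymptotic approximation scheme becomes possible for disjoint areas. The second concerns the ordering: Theorem 14 assumes that it is prescribed, and a planner that may reorder or interleave trips might do better than a square root. The third is whether large revolving areas allow a $(1+\varepsilon)$-approximation without an additive term.
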